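\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumerate}

\begin{document}

\title{\textsc{A Short Proof of the Fixed-Parameter Bounds for Rectilinear Steiner Tree and Rectilinear Traveling Salesman Problem in the Plane}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $P$ be a set of $n$ points of the plane lying on $h$ horizontal lines. The rectilinear traveling salesman problem (RTSP) and the rectilinear Steiner tree problem (RST) ask for a tour and for a tree of minimum $l_1$ length through $P$. Cambazard and Catusse solved them in time $O(nh7^h)$ and $O(nh5^h)$ by a dynamic program over non-crossing partitions. We give a short proof of both bounds that uses no partitions. Each edge of a solution records its direction modulo two full turns, and connectivity becomes a condition that every vertex can check on its own edges. The states are then plain words of length $h$, over six letters for RTSP and five for RST, with one additional symbol. This yields $O(nh6^h)$ and $O(nh5^h)$, and a further remark brings RTSP down to $O(nh4^h)$. All times are for a unit-cost RAM, once the coordinates are sorted.
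\end{abstract}

\section{Introduction}
\label{intro}

Let $P$ be a set of $n$ points of the plane, with distances measured in the $l_1$ norm. The Rectilinear Traveling Salesman Problem (RTSP) is to order $P$ into a closed tour of minimum length. The Rectilinear Steiner Tree problem (RST) is to connect $P$ by horizontal and vertical segments of minimum total length. The points occupy $h$ horizontal lines and $v\le n$ vertical lines, and $h$ is taken as the parameter. Cambazard and Catusse \cite{CC} proved that RTSP can be solved in time $O(nh7^h)$ and RST in time $O(nh5^h)$. Throughout the paper, arithmetic on lengths and on array indices has unit cost, and the coordinates are given sorted. Sorting them would add $O(n\log n)$. \\

This paper gives a simpler proof of these two bounds. Both algorithms sweep a grid from left to right, and the difficulty is to keep the solution connected. The usual remedy is to remember how the vertices of the frontier are partitioned into components, and then to count the partitions. We rely instead on the fact that \emph{a simple polygon makes exactly one full turn}. If directions are recorded modulo \emph{two} full turns, they can be propagated consistently along a tree but never around a cycle. A horizontal edge is then unused or carries one of four angles, and this accounts for the $5$ in $5^h$. Tours need one more label, for edges traveled twice. We obtain $O(nh6^h)$ for RTSP (Theorem~\ref{thTSP}) and $O(nh5^h)$ for RST (Theorem~\ref{thRST}). \\

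We begin with earlier work on RTSP. Rote \cite{Rote} gave an $O(n^h)$ algorithm for points on $h$ parallel lines. Ratliff and Rosenthal \cite{RR} treated order picking in a warehouse with two cross aisles by searching for a connected subgraph with even degrees. Their formulation is used in \cite{CC} and here. Edges traveled twice were studied by Revenant et al.\ \cite{RCC} and by Dunn et al.\ \cite{Dunn}, who showed that such edges are never needed to link two cross aisles. The exchange performed in our Lemma~\ref{lemNormal} is that of \cite{Dunn}. We pair it with a potential that makes all horizontal dead ends point the same way.

For RST, Aho et al.\ \cite{AGH} solved the case $h=2$, and Brazil et al.\ \cite{BTW} obtained $O(nh^310^h)$. On planar graphs, Dorn et al.\ \cite{Dorn} developed dynamic programming over non-crossing structures. Caroppo et al.\ \cite{Caroppo} recently refined it, writing the partitions for Steiner tree as bracket sequences with five symbols per vertex. The rank based technique of Bodlaender et al.\ \cite{BCKN} needs only bounded pathwidth.

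Our treatment of connectivity has precedents outside optimization. Reinhardt \cite{Reinhardt} proved that connectivity in the square grid can be certified by local rules over a finite alphabet. Angles modulo $4\pi$ underlie the sign that Kac and Ward \cite{KW} attach to closed curves in the Ising model, and Kenyon et al.\ \cite{KPW} encode the turning of the branches of a spanning tree by a height function. We are not aware of an earlier use of these angles for RTSP or RST. The sweep itself is the classical transfer matrix method.

Section~\ref{secTSP} deals with RTSP and Section~\ref{secRST} with RST. Together they contain the whole proof. Section~\ref{secFour} is an optional improvement to $O(nh4^h)$ for RTSP. Section~\ref{secComp} compares the proof with the partition based ones, and Section~\ref{secConc} concludes.

\section{A Fixed-parameter algorithm for the Rectilinear TSP}
\label{secTSP}

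The \textbf{Hanan grid} $G=(V,E)$ has a vertex at each of the $hv$ crossings of the horizontal and vertical lines through $P$. Its edges join consecutive crossings on a line and have their geometric length. We fix a \textbf{root} $r\in P$ on the rightmost vertical line.

Let $m:E\to\mathbb{N}$ assign multiplicities to the edges. An edge $e$ is \emph{used} if $m(e)>0$, \emph{single} if $m(e)=1$ and \emph{double} if $m(e)=2$. Lengths and degrees are counted with multiplicity. Let $G_m$ be the subgraph of $G$ made of the used edges, their endpoints and the points of $P$. We call $m$ a \textbf{tour subgraph} if $G_m$ is connected and all degrees are even.

A tour of $P$ gives a tour subgraph of the same length, by following shortest paths of $G$. Conversely, shortcutting an Eulerian circuit of a tour subgraph gives a tour that is no longer. So it suffices to find a shortest tour subgraph. All its multiplicities are at most $2$, since a larger one could be lowered by $2$.

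A vertex is \textbf{trailing} if the horizontal edge on its right is double. A tour subgraph is \textbf{normal} if $m\le2$ and no vertical edge at a trailing vertex is used.

\begin{lemma}
\label{lemNormal}
Some shortest tour subgraph is normal.
\end{lemma}
\begin{proof}
Among the shortest tour subgraphs, take one that maximizes the sum of the abscissas of its vertical edges, counted with multiplicity. Suppose that $ab$ is a double horizontal edge with left end $a$, and that a vertical edge $aa'$ is used. Let $b'$ be the fourth corner of the grid cell with corners $a'$, $a$, $b$. Replace one copy of the path $a'ab$ by the path $a'b'b$. The length and the degree parities do not change. One copy of $ab$ remains, so the path $abb'a'$ joins the four corners and connectivity is preserved. But a vertical edge has moved to the right, a contradiction. \qed
\end{proof}

The \textbf{core} $K_m$ is the graph obtained from $G_m$ by deleting the trailing vertices. It contains $r$.

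\begin{lemma}
\label{lemCore}
Suppose that $m\le2$, that all degrees are even and that no vertical edge at a trailing vertex is used. Then the edges of $K_m$ are the used edges other than the double horizontal ones, and $G_m$ is connected if and only if $K_m$ is.
\end{lemma}
\begin{proof}
By parity, the edge on the left of a trailing vertex, if used, is double. So the used edges at trailing vertices are exactly the double horizontal edges. Delete the trailing vertices from left to right. Each has exactly one neighbor when it is deleted, so the number of components never changes. \qed
\end{proof}

\subsection{Labels.}
\label{secLabels}

An \textbf{angle} of an edge is an element $\theta$ of $\mathbb{Z}_8$, even if the edge is horizontal and odd if it is vertical. It directs the edge east, north, west or south according as $\theta\equiv0,1,2$ or $3\pmod4$. An edge thus has four possible angles, two for each direction.

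When $e$ enters a vertex and $f$ leaves it, let $\tau(e,f)$ be $1$, $0$ or $-1$ according as one turns left, goes straight or turns right from $e$ to $f$. We say that $f$ \textbf{follows} $e$ if
$$\theta(f)=\theta(e)+\tau(e,f)\quad\text{in }\mathbb{Z}_8 .$$
An \textbf{exit} of a vertex $w$ is an edge leaving $w$ that follows every edge entering $w$. Only edges that carry an angle are considered in this definition.

The next lemma is the heart of the proof. It uses the classical fact that the signed exterior angles of a simple polygon add up to $\pm2\pi$ (see \cite{Hopf}). In other words, the values of $\tau$ along a simple cycle of $G$ add up to $\pm4$.

\begin{lemma}
\label{lemAngles}
A subgraph $H$ of $G$ containing $r$ is connected if and only if its edges can be given angles so that every vertex of $H$ other than $r$ has an exit.
\end{lemma}
\begin{proof}
Suppose that such angles are given. Start from any vertex of $H$ and keep leaving by an exit. If $r$ is never reached, the first repeated vertex closes a simple cycle of $G$, because an edge has only one direction. Each edge of this cycle follows the previous one. Adding the equations $\theta(f)-\theta(e)=\tau(e,f)$ around the cycle gives $0=\pm4$ in $\mathbb{Z}_8$, which is false. So every vertex is joined to $r$.

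Conversely, let $H$ be connected. Direct the edges of a spanning tree towards $r$ and the other edges arbitrarily. Give each edge entering $r$ one of the two angles of its direction. Then treat the other vertices by increasing depth in the tree. When $w$ is treated, the tree edge $f$ leaving $w$ already has an angle, since it enters the parent of $w$. Give each edge $e$ entering $w$ the angle $\theta(f)-\tau(e,f)$. This angle agrees with the direction of $e$, and $f$ becomes an exit of $w$. Every edge enters exactly one vertex, so it receives exactly one angle. \qed
\end{proof}

A \textbf{labeling} gives each edge a multiplicity in $\{0,1,2\}$, and gives an angle to each used edge except the double horizontal ones. A horizontal edge has $1+4+1=6$ possible labels and a vertical edge has $1+4+4=9$. The labeling is \textbf{valid} if every vertex $w$ obeys the following rules.
\begin{enumerate}[(R1)]
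\item The degree of $w$ is even.
\item If $w$ is trailing, no vertical edge at $w$ is used.
\item If $w\ne r$ is not trailing, and $w$ is in $P$ or on a used edge, then $w$ has an exit.
\end{enumerate}

\begin{lemma}
\label{lemValid}
The multiplicities of the valid labelings are exactly the normal tour subgraphs.
\end{lemma}
\begin{proof}
Rules (R1) and (R2) are the hypotheses of Lemma~\ref{lemCore}. Under these rules, the edges with an angle are those of $K_m$, and (R3) says that every vertex of $K_m$ other than $r$ has an exit. By Lemma~\ref{lemAngles}, this can be achieved if and only if $K_m$ is connected, that is, if and only if $G_m$ is connected. \qed
\end{proof}

It remains to find a shortest valid labeling. From now on, we use only the fact that the rules at a vertex involve nothing but the labels of its own edges.

\subsection{States and Transitions.}

Number the vertices $w_1,\dots,w_{hv}$ column by column from the left, going up in each column. Let $C_l$ be the set of edges with exactly one endpoint among $w_1,\dots,w_l$. It has at most one edge on each horizontal line, and at most one vertical edge. A \textbf{state} of layer $l$ is an arbitrary assignment of labels to $C_l$. Layers $0$ and $hv$ contain only the empty state.

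The set $C_l$ is obtained from $C_{l-1}$ by replacing the edges on the left of and below $w_l$ by the edges on its right and above it, whenever these exist. A \textbf{transition} from a state $\omega$ of layer $l-1$ chooses labels for the new edges so that $w_l$ obeys its rules. This can be tested from $\omega$ and the new labels. The transition leads to the resulting state of layer $l$, and its cost is the length of the new edges, with multiplicity.

\subsection{Algorithm.}

Along a path from layer $0$ to layer $hv$, every edge is labeled once and every vertex is tested once. These paths are therefore exactly the valid labelings, and the cost of a path is the length of the labeling. Algorithm~\ref{algo} computes a shortest path, with $T(\omega,l)$ denoting the distance to state $\omega$ of layer $l$.

\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\STATE set all entries of $T$ to $+\infty$, then $T(\emptyset,0)\leftarrow0$
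\FOR{$l=1,\dots,hv$}
  \FOR{each state $\omega$ of layer $l-1$ and each transition $tr$ from $\omega$ to a state $\omega'$}
    \STATE $T(\omega',l)\leftarrow\min\{T(\omega',l),\ T(\omega,l-1)+cost(tr)\}$
  \ENDFOR
\ENDFOR
\RETURN the labeling found by tracing back the minima from $T(\emptyset,hv)$
\end{algorithmic}
\caption{Shortest valid labeling}
\label{algo}
\end{algorithm}

\subsection{Complexity analysis.}

\begin{lemma}
\label{lemSweep}
Let $c$ and $d$ be constants. Suppose that each horizontal edge has $c$ labels, that each vertical edge has $d$ labels, and that the rules at a vertex can be tested in constant time from the labels of its edges. Then Algorithm~\ref{algo} finds a shortest valid labeling in time $O(hv\,c^h)$.
\end{lemma}
\begin{proof}
Write a state as an integer with one base $c$ digit per horizontal line and one base $d$ digit for the vertical edge, using $0$ for a missing edge. A layer is then an array of size $d\,c^h$. A state has at most $cd$ transitions. Each of them reads and rewrites two digits, which takes constant time once the powers of $c$ are tabulated. There are $hv+1$ layers. \qed
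\end{proof}

\begin{theorem}
\label{thTSP}
Given sorted coordinates, RTSP can be solved in time $O(hv\,6^h)$, and hence in time $O(nh7^h)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lemNormal} and~\ref{lemValid}, a shortest valid labeling gives a shortest tour subgraph. Apply Lemma~\ref{lemSweep} with $c=6$ and $d=9$. An Eulerian circuit is then found and shortcut in time $O(hv)$. \qed
\end{proof}

\section{Fixed-parameter algorithm for Rectilinear Steiner tree.}
\label{secRST}

Hanan \cite{Hanan} proved that some shortest rectilinear Steiner tree of $P$ is a subgraph of $G$. Since edge lengths are positive, RST amounts to finding a shortest connected subgraph of $G$ that contains $P$. Neither parities nor double edges play a role, and only Lemmas~\ref{lemAngles} and~\ref{lemSweep} are needed.

\begin{theorem}
\label{thRST}
Given sorted coordinates, RST can be solved in time $O(hv\,5^h)$, and hence in time $O(nh5^h)$.
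\end{theorem}
\begin{proof}
Label each edge either as unused or with one of its four angles. Impose a single rule: a vertex other than $r$ that is in $P$ or on a used edge has an exit. By Lemma~\ref{lemAngles}, a set of edges is the set of used edges of a valid labeling if and only if it forms, together with $P$, a connected graph. Apply Lemma~\ref{lemSweep} with $c=d=5$. \qed
\end{proof}

\section{Four labels for the Rectilinear TSP}
\label{secFour}

The bounds of \cite{CC} are now proved. This section shows that the direction of a single horizontal edge need not be stored. For a horizontal edge $e$, let $p(e)\in\{0,1\}$ be the parity of the number of single horizontal edges lying directly below $e$, that is, lower than $e$ and between the same two vertical lines.

\begin{lemma}
\label{lemParity}
Every normal tour subgraph $m$ has a valid labeling in which each single horizontal edge $e$ points east if $p(e)=0$ and west if $p(e)=1$.
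\end{lemma}
\begin{proof}
Every vertex meets an even number of single edges, so these edges split into cycles. Color a face of $G$ black if it is enclosed by an odd number of these cycles, and white otherwise. The single edges are exactly the edges that separate black from white. Direct each of them so that black is on its left. The face below a horizontal edge $e$ is white if and only if $p(e)=0$, so the single horizontal edges point as required.

Around each vertex, the single edges alternately enter and leave. Replace each double edge of $K_m$ by two opposite arcs. This turns $K_m$ into a connected digraph in which every vertex has equal in-degree and out-degree. Such a digraph is strongly connected, so it contains a spanning tree directed towards $r$. Use this tree in the second half of the proof of Lemma~\ref{lemAngles}, and let the single edges outside the tree keep their directions. \qed
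\end{proof}

\begin{theorem}
\label{thFour}
Given sorted coordinates, RTSP can be solved in time $O(hv\,4^h)$, and hence in time $O(nh4^h)$.
\end{theorem}
\begin{proof}
Label a horizontal edge $e$ as unused, double, or single with a bit $s$. In the last case its angle is understood to be $4s+2p(e)$. To make $p$ known to the vertices, add two bits to the label of every vertical edge, one for each side. Each is meant to be the parity of the number of single horizontal edges on that side, in the adjacent strip, that are lower than the midpoint of the vertical edge.

A vertex with an edge above it checks the following on each side: the bit above differs from the bit below if and only if its horizontal edge on that side is single. A missing edge below counts as $0$. By induction from the bottom line, these checks hold exactly when all bits have their intended values. Both endpoints of a horizontal edge $e$ then read $p(e)$ from the edge below them, and can test (R1)--(R3).

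The new valid labelings thus correspond to the valid labelings of Section~\ref{secLabels} with the directions of Lemma~\ref{lemParity}. By Lemmas~\ref{lemNormal}, \ref{lemValid} and~\ref{lemParity}, a shortest one gives a shortest tour subgraph. Apply Lemma~\ref{lemSweep} with $c=4$ and $d=36$. \qed
\end{proof}

\section{Comparison with the partition based techniques}
\label{secComp}

The proof in \cite{CC} describes a partial solution by a partition of the frontier, with degree parities in the case of RTSP. It shows that the partition is non-crossing and that each block has an even number of odd vertices. Bijections then relate the states to Catalan and super Catalan numbers, and the growth of two binomial sums is found from generating functions by singularity analysis. A state is assumed to be located in its layer in constant time.

Writing partitions as bracket sequences \cite{Dorn,Caroppo} would shorten the counting. One would still have to show that partitions are a sufficient summary of a partial solution, that they do not cross and that the brackets determine them. One would also have to merge blocks whose elements may be far apart. In the present proof, Lemma~\ref{lemAngles} replaces all of these steps. Every word is a state, a state is its own address in the table, and a transition changes two letters.

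Table~\ref{tab} lists the running times. The analysis in \cite{CC} gives $O((4+\sqrt8)^hh^{-3/2})$ states per layer for RTSP, where $4+\sqrt8\approx6.83$, so Theorem~\ref{thTSP} also improves on this finer estimate. For RST it gives $O(5^hh^{-3/2})$ states per layer. Our layers are larger by a factor of order $h^{3/2}$, a factor that is not retained in the running time stated in \cite{CC}.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & Rank based & Non-crossing partitions \cite{CC} & Angles\\
\hline
RST & $n(1+2^{\mu})^hh^{O(1)}$ & $O(nh5^h)$ & $O(nh5^h)$\\
RTSP & $n(1+2^{\mu+1})^hh^{O(1)}$ & $O(nh7^h)$ & $O(nh4^h)$\\
\hline
\end{tabular}
\vspace{0.2cm}
\caption{Running times, where $\mu\ge2$ is the matrix multiplication exponent. The rank based bound for RST is from \cite{BCKN}, and the one for RTSP is the estimate made in \cite{CC}.}
\label{tab}
\end{center}
\end{table}

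\section{Concluding remarks.}
\label{secConc}

Angles modulo two full turns make connectivity in a grid a local condition, with five labels per edge. The $O(nh7^h)$ and $O(nh5^h)$ bounds then follow from a plain sweep, and the same labels lead to $O(nh4^h)$ for RTSP.

The algorithms have not been implemented. Lemma~\ref{lemNormal} requires that the points be vertices of the grid and that opposite sides of a cell have equal length. It therefore does not apply as it stands to warehouses with items inside the aisles, and it would be interesting to know how few labels suffice there.

\end{document}
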